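# A Rank-One Updating Hybrid Method for the Nonlinear Least Squares Problem with Linear Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a feasible Gauss-Newton method for nonlinear least squares over a polyhedron with a known interior point. The method combines a working set with a piecewise quadratic barrier, arranged so that every change of one constraint weight lowers a merit function by a fixed amount. For continuously differentiable residuals, it finds an approximate Kuhn-Tucker point in finitely many iterations, with no nondegeneracy, rank or level set assumption. Suppose further that the Jacobian is bounded and Lipschitz continuous with known constants, that the tolerances for stationarity, activity and multiplier signs all equal $\epsilon$, and that the $m$ initial slacks are at least $\epsilon$. Then the method needs $O(\epsilon^{-2})$ evaluations and $O(\epsilon^{-2}+m)$ iterations. Apart from $O(\epsilon^{-1})$ matrix inversions in total, an iteration consists of a few matrix-vector products and at most one rank-one update. No condition number of the constraints enters these bounds. Operations are counted in exact arithmetic.

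## 1. Introduction

In [14], Sagara and Fukushima combined interior trust regions with an active set strategy for linearly constrained nonlinear least squares. Their Theorem 3.1 states that the method stops after finitely many iterations. It assumes that the level set is bounded, the nearly active constraints are linearly independent, and the reduced Gauss-Newton matrix is positive definite. Our aim is to remove these three assumptions and to bound the total work, for a redesigned method of the same hybrid kind.

Several complexity bounds have appeared since [14]. Marumo, Okuno and Takeda [11, 12] give Levenberg-Marquardt methods that use $O(\epsilon^{-2})$ Jacobians. Their subproblems are solved by projections, and on a general polyhedron each projection is a quadratic program. Haeser, Liu and Ye [6] and Dvurechensky and Staudigl [5] need only linear systems. Their first order methods make the products of slacks and multipliers at most $\xi$ in $O(\xi^{-2})$ iterations. Tolerances $\epsilon$ on both slacks and multipliers, as in [14], call for $\xi$ of order $\epsilon^2$, and the bound then becomes $O(\epsilon^{-4})$. Su, Zhang, Huang, Li and Ye [16] keep this iteration bound and use fast matrix multiplication to reduce the amortized cost of an iteration to that of a matrix-vector product, up to logarithms. Jiang, He, Li, Hong and Zhang [8] make the stationarity residual and the products at most $\epsilon$ in $O(\epsilon^{-2})$ operations, with constants that depend on a linear independence condition. Liu, Lin and Xu [10] use only matrix-vector products, and their bounds involve a condition number or a Hoffman constant. Disser and Mosis [3] show that the classical active set method can need exponentially many iterations to reach an exact solution, whatever the pivot rule.

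We study the problem

$$\text{minimize}\quad f(x)=\tfrac12\|F(x)\|^2\qquad\text{subject to}\quad A^Tx\le b,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^\ell$ is continuously differentiable with Jacobian $J(x)$, and $A$ has nonzero columns $a_1,\dots,a_m$. Simple bounds are counted among the $m$ constraints. Let $P$ be the feasible set, $y(x)=b-A^Tx$ the slack vector, and $\alpha=\max_j\|a_j\|$. As in [14], a point $x^0$ with $y(x^0)>0$ is given. We put $R=\|F(x^0)\|$ and assume $R>0$, since otherwise $x^0$ is a solution.

For $\epsilon=(\epsilon_1,\epsilon_2,\epsilon_3)>0$, we call $(x,\lambda)$ *$\epsilon$-optimal* if $y(x)>0$ and

$$\begin{aligned}&\|\nabla f(x)+A\lambda\|\le\epsilon_2,\\&\lambda_j=0\quad\text{whenever } y_j(x)\ge\epsilon_1,\\&\lambda_j\ge-\epsilon_3,\quad|\lambda_j|\,y_j(x)\le\epsilon_1\epsilon_3\quad\text{for all }j.\end{aligned}\tag{1.2}$$

The tolerances $\epsilon_1$ and $\epsilon_3$ play the same roles as in [14]. There, stationarity is tested through the length of a step, which can be short merely because the trust region is thin. We bound the residual itself, and we add the condition on the products.

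Let $S$ be an upper bound on $n^2+\ell+\operatorname{nnz}(A)+\operatorname{nnz}(J(x))$ over $P$, where nnz counts nonzero entries. Suppose that $J$ is bounded and Lipschitz continuous on $P$ with known constants, and that the three tolerances have a common value $\epsilon\le1$. Our method then finds an $\epsilon$-optimal pair with $O(\epsilon^{-2})$ evaluations and

$$O\big(S\,(\epsilon^{-2}+n\epsilon^{-1}+\Lambda)\big)\tag{1.3}$$

further operations. Here $\Lambda\le\sum_j\big(1+\max\{0,\log_2(\epsilon/y_j(x^0))\}\big)$, and the hidden constants depend only on $R$, $\alpha$ and the two bounds on $J$. Thus the leading term is the cost of $O(\epsilon^{-2})$ matrix-vector products, however degenerate the polyhedron is. We know of no earlier bound of this kind for (1.2).

Several ingredients come from earlier work. Changing a barrier weight only after its slack has changed by a constant factor is Karmarkar's partial updating [9]. Anstreicher and Bosch [1] charge such updates to the decrease of a potential. These analyses allow about $\sqrt m$ updates per step. Mizuno [13] and Sturm and Zhang [15] give linear programming methods with one update per iteration. Our damping has the size used in [11, 12], and we keep an old matrix for many steps as Doikov, Chayti and Jaggi [4] do. The new ingredient is a system of overlapping intervals for the slacks, under which each single update lowers the merit function of a nonconvex problem by a fixed amount.

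Section 2 develops the algorithm. Section 3 proves the main theorem and its corollaries, and Section 4 compares the bounds with known ones.

## 2. Algorithm

The basic idea is to give each constraint an integer *level* $k_j\ge0$. A constraint of level $0$ is outside the working set. A constraint of positive level contributes one additional linear residual to the Gauss-Newton model, and this residual pulls its slack toward a positive target.

The targets are $w_k=2^{1-k}\epsilon_1/3$ for $k\ge1$. Each level has a penalty $h_k$ and a *window* $W_k$:

$$\begin{gathered}h_0(y)=\tfrac12,\qquad h_k(y)=\Big(1-\frac{y}{w_k}\Big)^2+\frac5{16}(k-1)\quad(k\ge1),\\ W_0=[w_1,\infty),\qquad W_1=[\tfrac13w_1,\,2w_1],\qquad W_k=[\tfrac13w_k,\,\tfrac9{10}w_k]\quad(k\ge2).\end{gathered}\tag{2.1}$$

A level is kept while the slack stays in its window. Adjacent windows overlap, so a level is changed only after the adjacent level has become cheaper by a definite amount.

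Besides the current point $x$, we keep a *base point* $z$, at which $F$ and $J$ were last evaluated. With $r(u)=F(z)+J(z)(u-z)$, the model and the trust region are

$$Q(u)=\tfrac12\|r(u)\|^2+\frac\sigma2\|u-z\|^2+\mu\sum_{j=1}^mh_{k_j}(y_j(u)),\tag{2.2}$$

$$T=\{u\mid\|u-z\|\le\rho,\ \ y_j(u)\in W_{k_j}\text{ for all }j\}.\tag{2.3}$$

The positive parameters $\sigma,\mu,\rho$ are specified below. The set $T$ is closed, convex and contained in the interior of $P$. The function $Q$ is a nonnegative quadratic on $\mathbb R^n$, with gradient

$$\nabla Q(u)=J(z)^Tr(u)+\sigma(u-z)+A\lambda(u),\tag{2.4}$$

where

$$\lambda_j(u)=0\quad(k_j=0),\qquad\lambda_j(u)=\frac{2\mu}{w_{k_j}}\Big(1-\frac{y_j(u)}{w_{k_j}}\Big)\quad(k_j\ge1).$$

We denote the Hessian of $Q$ by $K$. Directions are computed with a matrix $M$ in which $J(z)$ is replaced by the Jacobian $B$ at a recent base point:

$$K=J(z)^TJ(z)+\sigma I+C,\qquad M=B^TB+\sigma I+C,\qquad C=\sum_{k_j\ge1}\frac{2\mu}{w_{k_j}^2}\,a_ja_j^T.\tag{2.5}$$

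Both $K$ and $M$ are positive definite, whatever the ranks of $A$ and $J$.

The *initial level* of constraint $j$ is the least $k$ such that $y=y_j(x^0)$ is not below the left endpoint of $W_k$. If this $k$ is positive, minimality gives $w_k/3\le y<w_k$, and even $y<2w_k/3$ when $k\ge2$. Hence in all cases

$$y\in W_k,\qquad h_k(y)\le\tfrac12(1+k),\qquad k\le\max\{0,\log_2(\epsilon_1/y)\}.\tag{2.6}$$

Let $\Lambda$ be $m$ plus the sum of the initial levels. Given a radius $0<\rho\le\bar\rho:=\min\{\epsilon_1/\alpha,\ R^2/\epsilon_2\}$, we set

$$\begin{gathered}\tau=\frac{R^2}{\epsilon_2\rho}\ge1,\qquad\nu=\max\Big\{\frac{7R^2}{\epsilon_1\epsilon_3},\ \Lambda\Big\},\qquad q=\lceil\sqrt\tau\,\rceil,\\ \sigma=\frac{\epsilon_2}{2\rho},\qquad\mu=\frac{R^2}{\nu},\qquad\eta=\min\Big\{\frac{\mu}{100},\ \frac{\epsilon_2\rho}{400}\Big\}.\end{gathered}\tag{2.7}$$

**Algorithm**

**Initialize:** Choose $\epsilon>0$ and $\rho\in(0,\bar\rho]$. Put $x:=z:=x^0$ and $B:=J(x^0)$. Compute the initial levels, the parameters (2.7), $C$, $M^{-1}$ and $d:=-M^{-1}\nabla Q(x)$.

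**while** $d^TMd>\eta$ **do**

> $t:=\max\{t'\in[0,1]\mid x+t'd\in T\}$; $\quad x:=x+td$;
>
> **if** $t<1$ and some $y_j(x)$ is an endpoint of $W_{k_j}$ **then** (*pivot*)
>
> > for one such $j$, put $k_j:=k_j+1$ at a left endpoint and $k_j:=k_j-1$ at a right endpoint; update $C$ and $M^{-1}$
>
> **elseif** $t<1$ **then** (*base change*)
>
> > put $z:=x$ and evaluate $F(z)$, $J(z)$; at every $q$-th base change, put $B:=J(z)$ and recompute $M^{-1}$
>
> **endif**
>
> $d:=-M^{-1}\nabla Q(x)$

**endwhile**

**Return** $x^+:=x-K^{-1}\nabla Q(x)$ and $\lambda:=\lambda(x^+)$.

An iteration with $t=1$ is called a *full step*. If $t<1$, some inequality in (2.3) is tight at the new point. Therefore each base change moves $z$ by exactly $\rho$. Steps with $t=0$ are allowed, and ties may be broken arbitrarily.

## 3. Convergence

Put

$$\Omega=\{x\in P\mid\|x-x^0\|\le10R^2/\epsilon_2\},\qquad\theta=\frac{\epsilon_2}{16R}.$$

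We call $\rho\in(0,\bar\rho]$ *admissible* if

$$\rho\|J(u)\|\le R,\quad\|J(u)-J(u')\|\le\theta\qquad\text{for all }u,u'\in\Omega\text{ with }\|u-u'\|\le2\rho.\tag{3.1}$$

The set $\Omega$ is compact, convex and independent of $\rho$. Since $J$ is continuous, every sufficiently small radius is admissible, and so is every radius below an admissible one.

If $\|J\|\le G$ and $J$ has Lipschitz constant $L$ on $\Omega$, then $\rho=\min\{\bar\rho,\ R/G,\ \epsilon_2/(32LR)\}$ is admissible. For this radius,

$$\tau=\max\Big\{1,\ \frac{\alpha R^2}{\epsilon_1\epsilon_2},\ \frac{GR}{\epsilon_2},\ \frac{32LR^3}{\epsilon_2^2}\Big\}.\tag{3.2}$$

We begin with the property for which the windows were designed.

**Lemma 3.1** *Let $y$ be an endpoint of $W_k$. Put $k'=k+1$ if it is the left endpoint and $k'=k-1$ if it is the right endpoint. Then $y\in W_{k'}$ and $h_{k'}(y)\le h_k(y)-\frac1{50}$.*

**Proof.** There are four cases.

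- If $k=0$, then $y=w_1\in W_1$, and the decrease is $\frac12$.
- If $k\ge1$ and $y=\frac13w_k$, then $y=\frac23w_{k+1}\in W_{k+1}$. The decrease is $\frac49-\frac19-\frac5{16}=\frac1{48}$.
- If $k=1$ and $y=2w_1$, then $y\in W_0$, and the decrease is $1-\frac12=\frac12$.
- If $k\ge2$ and $y=\frac9{10}w_k$, then $y=\frac9{20}w_{k-1}\in W_{k-1}$. The decrease is $\frac1{100}-\frac{121}{400}+\frac5{16}=\frac1{50}$. □

Our merit function is $\Phi=Q(x)$, where $Q$ is formed with the current base point and levels.

**Proposition 3.1** *Let $\rho$ be admissible. Whenever the condition of the while loop is tested, the following hold.*

*(a) $x\in T$ and $0\le\Phi\le R^2$.*

*(b) At most $8\tau$ base changes have occurred, and every point of $P$ within distance $2\rho$ of $z$ belongs to $\Omega$.*

*(c) $\frac12M\preceq K\preceq\frac32M$.*

*Moreover, a full step decreases $\Phi$ by at least $\eta/4$, a pivot by at least $\mu/50$, and a base change by at least $\epsilon_2\rho/8$.*

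**Proof.** By (2.6), we initially have $x\in T$ and $\Phi\le\frac12R^2+\frac12\mu\Lambda\le R^2$. The inclusion $x\in T$ is preserved by the choice of $t$, by Lemma 3.1, and by the assignment $z:=x$.

For the remaining assertions we use induction. Assume that all earlier iterations produced the stated decreases. Then (a) holds, because $Q$ is nonnegative.

If $i$ base changes have occurred, then $i\epsilon_2\rho/8\le R^2$, that is, $i\le8\tau$. All base points so far are therefore within distance $8\tau\rho=8R^2/\epsilon_2$ of $x^0$. Since $\rho\le R^2/\epsilon_2$, we obtain (b).

The matrix $B$ was evaluated at most $q-1<\sqrt\tau$ base changes ago. Applying (3.1) to consecutive base points gives

$$\|J(z)-B\|\le\sqrt\tau\,\theta=\frac{\sqrt{2\sigma}}{16}\le\frac{\sqrt\sigma}{10}.$$

Write $\|v\|_K=(v^TKv)^{1/2}$, and define $\|v\|_M$ likewise. These are the Euclidean norms of two stacked vectors that differ only in the blocks $J(z)v$ and $Bv$. Hence

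$$\big|\,\|v\|_K-\|v\|_M\big|\le\|(J(z)-B)v\|\le\tfrac1{10}\|v\|_M,$$

which implies (c).

Now suppose that another iteration is performed. Since $\nabla Q(x)=-Md$, assertion (c) gives, for $0\le t\le1$,

$$Q(x+td)=Q(x)-t\,d^TMd+\frac{t^2}2d^TKd\le Q(x)-\frac t4\,d^TMd.\tag{3.3}$$

Thus the move never increases $\Phi$, and a full step decreases it by more than $\eta/4$. A pivot after the move decreases $\Phi$ by at least $\mu/50$, by Lemma 3.1.

Finally, consider a base change. Let $x$ be the point after the move and $z$ the old base point, so that $\|x-z\|=\rho$. Put $\delta=F(x)-r(x)$. By (b), the segment from $z$ to $x$ lies in $\Omega$. Integrating (3.1) along it gives $\|\delta\|\le\theta\rho\le R/16$. Also $\|r(x)\|\le\sqrt2R$, by (a) and (3.3).

The base change replaces the first two terms of (2.2) by $\frac12\|r(x)+\delta\|^2$ and leaves the penalties unchanged. It therefore decreases $\Phi$ by

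$$\frac{\sigma\rho^2}2-r(x)^T\delta-\frac12\|\delta\|^2\ \ge\ \frac{\epsilon_2\rho}4-\theta\rho R\Big(\sqrt2+\frac1{32}\Big)\ \ge\ \frac{\epsilon_2\rho}8.$$

This completes the induction. □

We can now prove the main theorem. A square root is counted as one arithmetic operation.

**Theorem 3.1** *Let $F$ be continuously differentiable, let $y(x^0)>0$, and let $\rho$ be admissible. Then the algorithm returns an $\epsilon$-optimal pair for (1.1). It uses at most*

- *$8\tau+1$ evaluations of $(F,J)$, all at interior points of $P$,*
- *$50\nu$ pivots,*
- *$400\max\{\nu,4\tau\}$ iterations, and*
- *$8\sqrt\tau+2$ matrix inversions.*

*Apart from the evaluations, it performs*

$$O\big(S\,(\tau+\nu+n\sqrt\tau\,)\big)\tag{3.4}$$

*arithmetic operations, where the hidden constant is absolute.*

**Proof.** By Proposition 3.1, the total decrease of $\Phi$ is at most $R^2$. Hence there are at most $8\tau$ base changes and at most $50R^2/\mu=50\nu$ pivots. Each iteration decreases $\Phi$ by at least $\eta/4$, so there are at most $4R^2/\eta=400\max\{\nu,4\tau\}$ iterations. A matrix is inverted once at the start, once at the end, and at most $8\tau/q\le8\sqrt\tau$ times in between.

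Next we verify the conditions in (1.2) that concern slacks and multipliers. Put $v=x^+-x$. Proposition 3.1(c) and the stopping test give

$$v^TKv=\nabla Q(x)^TK^{-1}\nabla Q(x)\le2\,d^TMd\le2\eta.$$

By (2.5) and (2.7), it follows that

$$\|v\|\le\frac\rho{10},\qquad|a_j^Tv|\le\frac{w_{k_j}}{10}\quad\text{whenever }k_j\ge1.\tag{3.5}$$

If $k_j=0$, then $\lambda_j=0$ and $y_j(x^+)\ge\epsilon_1/3-\alpha\rho/10>0$.

If $k_j\ge1$, put $s=y_j(x^+)/w_{k_j}$. Since $x\in T$, (3.5) shows that $\frac7{30}\le s\le\frac{21}{10}$, and that $s\le1$ when $k_j\ge2$. In particular, $0<y_j(x^+)<\epsilon_1$. The multiplier $\lambda_j=2\mu(1-s)/w_{k_j}$ is nonnegative when $k_j\ge2$. When $k_j=1$, it satisfies $\lambda_j\ge-6.6\mu/\epsilon_1\ge-\epsilon_3$, because $\mu\le\epsilon_1\epsilon_3/7$. In both cases,

$$|\lambda_j|\,y_j(x^+)=2\mu s|1-s|\le4.62\mu\le\epsilon_1\epsilon_3.$$

We now bound the residual. Put $p=x^+-z$ and $\delta=F(x^+)-r(x^+)$. We have shown that $x^+\in P$ and $\|p\|\le1.1\rho$. Hence $x^+\in\Omega$ and $\|\delta\|\le1.1\theta\rho$. Since $x^+$ minimizes $Q$, we have $\nabla Q(x^+)=0$ and $\|r(x^+)\|^2\le2Q(x)\le2R^2$. By (2.4),

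$$\nabla f(x^+)+A\lambda=(J(x^+)-J(z))^Tr(x^+)+J(x^+)^T\delta-\sigma p.$$

By (3.1), the norm of the right side is at most

$$\sqrt2\,\theta R+1.1\,\theta R+1.1\,\sigma\rho=\Big(\frac{\sqrt2+1.1}{16}+0.55\Big)\epsilon_2<\epsilon_2.$$

Thus $(x^+,\lambda)$ is $\epsilon$-optimal.

It remains to count operations. Computing $\nabla Q(x)$, $d$, $d^TMd=-\nabla Q(x)^Td$ and $t$ takes a bounded number of products with $J(z)$, $A$, their transposes and $M^{-1}$, together with a ratio test and one scalar quadratic equation. This costs $O(S)$.

A pivot changes $C$ and $M$ by a multiple of $a_ja_j^T$. As $M$ remains positive definite, the Sherman-Morrison formula updates $M^{-1}$ in $O(n^2)$ operations.

Forming $B^TB$, $J(z)^TJ(z)$ or the initial $C$ costs $O(nS)$, and so does one inversion. The initial levels cost $O(\Lambda)\subseteq O(\nu)$. Adding these contributions gives (3.4). □

Substituting (3.2) into (3.4) gives (1.3). The first corollary shows that an admissible radius need not be known.

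**Corollary 3.1** *Let $F$ be continuously differentiable and $y(x^0)>0$. Run the algorithm from $x^0$ with the radii $\bar\rho,\bar\rho/2,\bar\rho/4,\dots$ in turn. Abandon a run if it would exceed the evaluation or iteration bound of Theorem 3.1 for its radius, or if its output fails (1.2). This procedure finds an $\epsilon$-optimal pair in finitely many iterations. For any admissible $\rho$ and the corresponding $\tau$, it uses $O(\tau)$ evaluations and*

$$O\big(S\,(\tau+\nu\,(1+\log(\bar\rho/\rho))+n\sqrt\tau\,)\big)$$

*other operations.*

**Proof.** Every run is well defined, because $M$ is positive definite and $x\in T$ for any radius. Testing (1.2) takes at most one more evaluation. The procedure stops no later than the first radius that is at most $\rho$. This radius is admissible and exceeds $\rho/2$. Hence there are at most $2+\log_2(\bar\rho/\rho)$ runs. Their values of $\tau$ are at least $1$, double from run to run, and stay below $2\tau$. Summing the costs of the runs proves the claim. □

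The next corollary gives the form of approximate Kuhn-Tucker point used for interior point methods, with nonnegative multipliers.

**Corollary 3.2** *Suppose that $y(x^0)>0$, and that $\|J\|\le G$ and $J$ has Lipschitz constant $L$ on $P$, with $G$ and $L$ known. For any $\epsilon>0$ and $0<\xi\le R^2$, a pair satisfying*

$$y(x)>0,\qquad\lambda\ge0,\qquad\|\nabla f(x)+A\lambda\|\le\epsilon,\qquad\lambda_jy_j(x)\le\xi\quad\text{for all }j\tag{3.6}$$

*can be found within the bounds of Theorem 3.1, with*

$$\tau=\max\Big\{1,\ \frac{2GR}\epsilon,\ \frac{128LR^3}{\epsilon^2}\Big\},\qquad\nu=\max\Big\{\frac{7R^2}\xi,\ \Lambda\Big\}.$$

*Here $\Lambda$ is computed with $\epsilon_1=2m\alpha R^2/\epsilon$. In particular, the evaluation bound depends neither on $\xi$ nor on $A$ and $b$.*

**Proof.** Take this $\epsilon_1$, together with $\epsilon_2=\epsilon/2$ and $\epsilon_3=\xi/\epsilon_1\le\epsilon/(2m\alpha)$. The second entry in (3.2) is then $1/m$, which gives the stated $\tau$. Replace the negative components of the returned $\lambda$ by zero. This changes the residual by at most $m\alpha\epsilon_3\le\epsilon/2$. □

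The treatment of the constraints does not depend on the least squares structure.

**Corollary 3.3** *Let $f$ be any function whose gradient has a known Lipschitz constant $L_f$ on $P$. Let $f_{\rm low}<f(x^0)$ be a known lower bound for $f$ on $P$, and suppose that $y(x^0)>0$ and that all but $m_0$ constraints are simple bounds. Define $\tau$ and $\nu$ by the formulas in (2.7), with*

$$R^2=2(f(x^0)-f_{\rm low}),\qquad\rho=\min\{\epsilon_1/\alpha,\ \epsilon_2/(4L_f)\}.$$

*Then a pair satisfying (1.2) can be found with at most $8\tau+1$ gradient evaluations and*

$$O\big((n+\operatorname{nnz}(A)+\min\{n,m_0\}^2)(\tau+\nu)\big)$$

*other operations.*

**Proof.** Replace the first term of (2.2) by $f(z)-f_{\rm low}+\nabla f(z)^T(u-z)$. Its constant part is not needed to run the algorithm. Now $K=M=\sigma I+C$, and base changes do not alter this matrix.

Since $\sigma\ge2L_f$, the first two terms of $Q(u)$ have sum at least $f(u)-f_{\rm low}+\frac\sigma4\|u-z\|^2$ for $u\in P$. Hence $\Phi\ge0$, and a base change decreases $\Phi$ by at least $\sigma\rho^2/4=\epsilon_2\rho/8$. The initial bound $\Phi\le R^2$, the estimates for full steps and pivots, and (3.5) with its consequences for slacks and multipliers are unchanged. The final residual is

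$$\|\nabla f(x^+)-\nabla f(z)-\sigma(x^+-z)\|\le\tfrac32\sigma\cdot1.1\rho<\epsilon_2.$$

If $n\le m_0$, we maintain $M^{-1}$ as before. Otherwise we write $M=E+A_0DA_0^T$, where $E$ and $D$ are diagonal and $A_0$ consists of the $m_0$ general columns. With $\Gamma=A_0^TE^{-1}A_0$,

$$M^{-1}=E^{-1}-E^{-1}A_0(I+D\Gamma)^{-1}DA_0^TE^{-1}.$$

A pivot changes one entry of $E$ or $D$, so it changes $\Gamma$ and $I+D\Gamma$ by matrices of rank at most one. Thus $\Gamma$ and $(I+D\Gamma)^{-1}$ can be updated in $O(m_0^2)$ operations.

In either case, forming and inverting the initial matrix costs no more than $O(\min\{n,m_0\})$ iterations. This is absorbed because $m_0\le\Lambda\le\nu$. □

The choice of tolerances in the proof of Corollary 3.2 also gives (3.6) in this setting, with $\tau\le\max\{1,16L_fR^2/\epsilon^2\}$.

## 4. Comparison with other methods

Table 1 lists published orders for reaching conditions of the form (3.6) with $\xi\le\epsilon$, using Lipschitz continuous first derivatives. Each entry is subject to the assumptions and problem format of its source.

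**Table 1:** Work needed for residual $\epsilon$ and complementarity products $\xi$.

| Method | Evaluations | Linear algebra |
|---|---|---|
| Projected Levenberg-Marquardt [11, 12] | $O(\epsilon^{-2})$ | at least one projection onto $P$ per Jacobian |
| Barrier methods [5, 6] | $O(\xi^{-2})$ | a new linear system per iteration |
| Barrier method with low rank updates [16] | $O(\xi^{-2})$ | amortized $\tilde O(mn)$ per iteration, for an $m\times n$ matrix |
| Local logarithmic coordinates [8] | $O(\xi^{-2})$ | a QR factorization per base point; needs linear independence |
| Corollary 3.2 | $O(\epsilon^{-2})$ | $O(\epsilon^{-2}+\xi^{-1}+\Lambda)$ iterations of cost $O(S)$, and $O(\epsilon^{-1})$ inversions |

The choice $\xi=\epsilon^2$ ensures $\min\{\lambda_j,y_j(x)\}\le\epsilon$ for every $j$. For this choice, the bounds of [5, 6, 8, 16] are $O(\epsilon^{-4})$, whereas ours is $O(\epsilon^{-2}+\Lambda)$. Variants in [5, 6, 8] that assume a Lipschitz Hessian reach $\xi^{-3/2}$ or $\xi^{-7/4}$, which is still more than $\epsilon^{-2}$.

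For $\xi=\epsilon$, we match the order of [16] without fast matrix multiplication, and we make only $O(\epsilon^{-1}+\Lambda)$ pivots. Compared with [11, 12], we keep the order of the evaluation count and replace the projections by amortized matrix-vector work. Hamaguchi, Marumo and Takeda [7] show that $\Omega(\epsilon^{-2})$ projections are unavoidable for deterministic methods that access a general convex feasible set only through projections.

The term $LR^3/\epsilon_2^2$ in (3.2) cannot be improved uniformly in the dimension. Carmon, Duchi, Hinder and Sidford [2] prove the following. For every deterministic first order method and all $L,\Delta,\gamma>0$, there is a function $h$ with $L$-Lipschitz gradient and $h(0)-\inf h\le\Delta$ on which the method needs $\Omega(L\Delta/\gamma^2)$ queries to reach $\|\nabla h\|\le\gamma$.

Take $\Delta=R/2$, $\gamma=2\epsilon_2/R$, and the single residual $F=R+h-h(0)\ge R/2$. Append one variable that does not enter $F$, and let a lower bound on it be the only constraint. Since $\|\nabla f\|\ge\frac R2\|\nabla h\|$, the first condition of (1.2) forces $\|\nabla h\|\le\gamma$. Hence $\Omega(LR^3/\epsilon_2^2)$ evaluations are necessary.

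## 5. Concluding Remark

We have shown that $\epsilon$-optimality over a polyhedron with a known interior point can be reached with a bounded number of single-constraint updates, without the assumptions of [14].

The projection methods [11, 12] give exact complementarity, which is stronger than (1.2), and we claim no improvement for that criterion. Indeed, for $\beta>0$, the projected gradient step $p=\Pi_P(x-\nabla f(x)/\beta)-x$ at a point satisfying (3.6) obeys $\beta\|p\|^2\le-\nabla f(x)^Tp\le\epsilon\|p\|+m\xi$. To obtain $\beta\|p\|\le2\epsilon$ in this way we take $\xi=\epsilon^2/(\beta m)$, which costs a factor $m$ in the pivot bound.

The methods of [5, 6, 16] also allow objectives that are not differentiable on the boundary, which we do not treat. Our counts refer to exact arithmetic. We have neither analyzed rounding errors nor carried out numerical experiments.
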